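# Synchronous Boltzmann Machines Can Need Linearly Many Hidden Neurons to Imitate Sequential Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove two lower bounds on the number of hidden neurons that a reversible synchronous Boltzmann machine needs to reproduce the equilibrium of a sequential machine with $N$ neurons. For almost every sequential machine, exact representation requires $(\sqrt2-1-o(1))N$ hidden neurons. If self-connections are excluded, as in the model of Younes, arbitrarily good approximation still requires $cN$ of them, for typical Gaussian weights at low enough temperature. The order of the second bound is optimal.

**Keywords**—Synchronous random fields, Boltzmann machines, Ising model, Hidden neurons, Lower bounds.

## 1. INTRODUCTION

A Boltzmann machine is a network of binary neurons with symmetric weights, in which each neuron redraws its state at random according to the input it receives. In a *sequential* machine [1] the neurons take turns. With $N$ neurons, the equilibrium is the Ising distribution

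$$\nu_{J,b}(x)=\frac1Z\exp\left(x^TJx+b\cdot x\right),\qquad x\in\Omega=\{-1,1\}^N,\tag{1}$$

where $J$ is symmetric with zero diagonal. In a *synchronous* machine all neurons move at once, and the equilibrium is in general different.

Younes [2] showed that hidden neurons make up for this difference: every positive distribution on $\Omega$ is the visible marginal of a reversible synchronous machine. For the distributions (1), his construction uses $N(N-1)/2$ hidden neurons [2, Remark 1]. We ask how far this number can be lowered. For a given number $m$, there are two natural requirements.

PROPERTY [EXA]. *The distribution (1) is the visible marginal of a reversible synchronous machine with $m$ hidden neurons.*

PROPERTY [APP]. *The distribution (1) is a limit of such marginals.*

We prove the following, allowing arbitrary connections between distinct neurons.

- For almost every $J$ and every $b$, [EXA] requires $m\ge(\sqrt2-1)N-O(N^{2/3})$, even if neurons may be connected to themselves (Theorem 1).
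- Let $J=\beta G$, where $G$ has independent standard Gaussian entries above the diagonal, and let $b=0$. With probability tending to one as $N\to\infty$, for all large enough $\beta$, [APP] requires $m\ge cN$ in a machine without self-connections. Here $c>0$ is an absolute constant (Theorem 2 and Corollary 1).

Montúfar and Rauh [3] improved Younes's construction, and their result gives [APP] with $m=N-1$; see also [4]. Our second bound shows that this has the right order. Kozlov and Vasilyev [5] described the distributions for which a synchronous dynamics without hidden sites can be reversible. Dai Pra, Scoppola and Scoppola [6] obtained [APP] with $m=0$ by giving each neuron a strong self-connection, so some restriction on self-connections is necessary in the second bound.

We know of no earlier lower bound for these two problems that grows with $N$. Counting parameters gives nothing, since a synchronous machine with no hidden neuron already has as many parameters as (1). Lower bounds for shallow machines, such as those of [7,8], require that the hidden variables not interact. Moreover, the previous state of the visible neurons acts as a free layer of $N$ hidden variables, which is more than the construction of [3] uses. Both proofs consist in showing that this layer cannot do the work.

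The results have limits. We do not compute $c$, nor how large $\beta$ must be. For [EXA], the true order remains open between $N$ and $N^2$.

## 2. SYNCHRONOUS BOLTZMANN MACHINES

### 2.1. Model

Let $V=\{1,\dots,N\}$ be the set of visible neurons, and $H$ a set of $m$ hidden neurons. States are $\pm1$. Passing from the states $0,1$ of [2] only rescales the weights and changes the thresholds.

A machine is given by a symmetric matrix $w$ and a vector $h$, indexed by $V\cup H$. From a configuration $z$, each neuron $s$ independently draws its new state $z'_s$, with probability proportional to $\exp[z'_s(\sum_tw_{st}z_t+h_s)]$. The chain is reversible, and two successive configurations at equilibrium have distribution $\exp\mathcal E(z;z')$, where

$$\mathcal E(z;z')=z^Twz'+h\cdot(z+z')+h_0\tag{2}$$

and $h_0$ is a normalizing constant [2]. We call any function of the form (2), with arbitrary $h_0$, an *energy*. Write $z=(x,u)$ and $z'=(y,v)$, with $x,y\in\Omega$. The visible marginal is

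$$\nu(x)=\sum_{u,y,v}\exp\mathcal E(x,u;y,v).\tag{3}$$

Neuron $s$ is *self-connected* if $w_{ss}\ne0$; no neuron is self-connected in [2]. Apart from the weights $w_{ij}$ with $i,j\in V$, the number of parameters in (2) is

$$r=mN+\binom{m+1}2+N+m+1.\tag{4}$$

The degree of a function on $\Omega$ is the degree of its multilinear expansion. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.2. The Known Upper Bound

For comparison, we recall the construction of [3,4]. For each $i<N$, take a hidden neuron with threshold zero. Join it to $i$ with weight $K$, and to each $j>i$ with weight $2J_{ij}$. Put $h_i=b_i$ on $V$, and use no other connection. Then (3) is proportional to

$$e^{b\cdot x}\prod_{i<N}\cosh\Big(Kx_i+2\sum_{j>i}J_{ij}x_j\Big),$$

and it tends to (1) as $K\to\infty$.

## 3. EXACT REPRESENTATION

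We show that, when the marginal is exactly of the form (1), the weights between visible neurons add very few algebraically independent parameters to the others.

By a *valuation* on a field we mean a real function $d$ on its nonzero elements, with $d(ab)=d(a)+d(b)$ and $d(a+b)\le\max(d(a),d(b))$. This is the negative of the usual convention. A sum with a unique term of largest value has that value. We use three classical facts.

- A valuation on a field $k$ extends to any finitely generated extension of $k$. Its values can be prescribed arbitrarily on a family that is algebraically independent over $k$ [9].
- (Rado [10].) Consider finitely many finite subsets of an extension of $k$. If any $p$ of them together have transcendence degree at least $p$ over $k$, they have a system of representatives that is algebraically independent over $k$.
- (Hlawka's inequality.) For all real $p,q,t$,
$$\psi(p,q,t):=|p|+|q|+|t|+|p+q+t|-|p+q|-|q+t|-|p+t|\ge0.$$

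Given a machine, put $t_{ij}=e^{w_{ij}}$ for $i,j\in V$. Let $k_0\subset\mathbb R$ be the field generated by the exponentials of the other $r$ parameters, and let $L=k_0(t_{ij}:i,j\in V)$.

LEMMA 1. *For large $N$, if $\log\nu$ has degree at most two, then $\operatorname{trdeg}(L/k_0)\le4N^{5/3}$.*

PROOF. Summing over $u,v$ in (3) gives

$$\nu(x)=\sum_y\kappa(x,y)\prod_{j\in V}T_j(x)^{y_j},\qquad T_j(x)=\prod_{i\in V}t_{ij}^{x_i},\tag{5}$$

where the $\kappa(x,y)$ are positive elements of $k_0$. We call $(t_{ij})_{i\in V}$ the column $j$.

We first prepare a valuation that will prevent cancellations in (5). Put $s=\lceil N^{2/3}\rceil$. Let $C$ be a maximal set of columns whose entries have transcendence degree at most $s|C|$ over $k_0$. Let $k$ be the field that these entries generate over $k_0$. By maximality, any $p$ other columns have transcendence degree at least $sp$ over $k$.

Apply Rado's theorem with each column outside $C$ repeated $s$ times. It gives sets $I_j\subset V$ of size $s$, for $j\notin C$, such that all the $t_{ij}$ with $i\in I_j$ are together algebraically independent over $k$. Let $d_0$ be a valuation on $L$ that vanishes on $k$ and takes $\mathbb Q$-linearly independent values on these entries.

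Choose $R\subset V$ such that

$$|R|\le2N^{2/3},\qquad |R\cap I_j|>\log_2(8N)\quad\text{for all }j\notin C.$$

By Chernoff's bound, a random set of density $N^{-1/3}$ has these properties with positive probability when $N$ is large. Let $k_1$ be generated over $k$ by all $t_{ij}$ with $i\in R$, and by all $T_j(1,\dots,1)$. Then

$$\operatorname{trdeg}(k_1/k_0)\le sN+|R|N+N\le3N^{5/3}+2N.$$

It suffices to prove that $\operatorname{trdeg}(L/k_1)\le2N$.

Suppose this is false. Then some column $j_0$ has three entries $t_{aj_0},t_{bj_0},t_{cj_0}$ that are algebraically independent over $k_1$. In particular $a,b,c\notin R$. For a number $M>0$ to be chosen, extend the restriction of $d_0$ to $k_1$ to a valuation $d$ on $L$ with values $M,M,-M$ on these entries.

Let $x$ equal $1$ outside $R$. For $U\subset\{a,b,c\}$, let $x^U$ be obtained from $x$ by changing the signs in $U$. Then

$$d(T_j(x^U))=d(T_j(x))-2\sum_{i\in U}d(t_{ij}).\tag{6}$$

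Since $T_j(x)\in k_1$, we have $|d(T_j(x))|\le\Lambda$ for some $\Lambda$ that does not depend on $M$, $j$ or $x$.

Now take $x_R$ uniformly at random, and let $j\notin C$. The signed sums of the numbers $d(t_{ij})$, $i\in R\cap I_j$, are distinct. Hence (6) vanishes with probability at most $2^{-|R\cap I_j|}<1/(8N)$. We may therefore fix $x$ so that (6) is nonzero for all $j\notin C$ and all eight sets $U$.

In (5) at the point $x^U$, sum first over the $y_j$ with $j\in C$. The resulting coefficients are positive elements of $k$, so they are nonzero and have value zero. Exactly one of the remaining terms has largest value, namely the one in which each $y_j$ is the sign of (6). Thus

$$d(\nu(x^U))=\sum_{j\in V}\left|d(T_j(x^U))\right|.$$

As $\log\nu$ has degree at most two, $\prod_U\nu(x^U)^{(-1)^{|U|+1}}=1$. Apply $d$ to this identity, and use (6) and Hlawka's inequality:

$$0\ge2\sum_j\psi\big(d(t_{aj}),d(t_{bj}),d(t_{cj})\big)-8N\Lambda\ge2\psi(M,M,-M)-8N\Lambda=4M-8N\Lambda.$$

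This is false for large $M$. ∎

THEOREM 1. *Assume that the numbers $e^{J_{ij}}$, $i<j$, are algebraically independent over $\mathbb Q$, as they are for almost every $J$. If $\nu_{J,b}$ is the visible marginal of a reversible synchronous machine with $m$ hidden neurons, self-connections being allowed, then*

$$m\ge(\sqrt2-1)N-O(N^{2/3}),$$

*with an absolute implied constant.*

PROOF. We may assume $m\le N$. By (5), all values of $\nu_{J,b}$ lie in $L$. So does $e^{8J_{ij}}$, which is a cross ratio of four of them. Lemma 1 gives

$$\binom N2\le\operatorname{trdeg}(L/\mathbb Q)\le r+4N^{5/3}.$$

By (4), this implies $(m+N)^2\ge2N^2-O(N^{5/3})$. ∎

## 4. APPROXIMATION

Lemma 1 does not pass to limits, and [APP] needs a different argument. Let $\mathcal M(N,m)$ be the set of visible marginals of machines with $m$ hidden neurons and at most $m$ self-connected visible neurons. This set increases with $m$. We write $f(x)=x^TJx$ and $\nu_{\beta J}=\nu_{\beta J,0}$.

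We study a most likely successor $y(x)$ of each visible configuration $x$ at zero temperature. When $m=o(N)$, we show that $y$ is nearly a signed permutation of the coordinates, and that this permutation nearly preserves $J$. If $J$ has no approximate symmetry, almost every neuron must then remember its own state, which is impossible without self-connections.

### 4.1. Zero Temperature

Replacing the sum (3) by a maximum is the tropical method, used for restricted Boltzmann machines in [11].

LEMMA 2. *Assume that the $J_{ij}$, $i<j$, are linearly independent over $\mathbb Q$, and that $\nu_{\beta J}$ lies in the closure of $\mathcal M(N,m)$ for arbitrarily large $\beta$. Then there are an energy $\mathcal E$, with at most $m$ self-connected visible neurons, and maps $u(x),y(x),v(x)$ with the following properties.*

*(a) $f(x)=\mathcal E(x,u(x);y(x),v(x))=\max_{u,y,v}\mathcal E(x,u;y,v)$ for all $x$.*

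*(b) $f(y(x))\ge f(x)$ for all $x$.*

*(c) The map $y$ takes each value at most $4^m(N+1)$ times.*

*(d) The symmetric $N\times N$ matrices $W$ for which $x\mapsto x^TWy(x)$ has degree at most two form a space $\mathcal T$ of codimension at most $r+N$ among symmetric matrices.*

PROOF. Let $\mathcal F$ be the set of functions $\max_{u,y,v}\mathcal E$, for energies with at most $m$ self-connected visible neurons. Fix the set of visible neurons that may be self-connected, and a maximizer for each $x$. The compatible parameters form a polyhedral cone, on which the maximum is a linear function of the parameters. So $\mathcal F$ is a finite union of polyhedral cones, and is closed.

For each $\beta$ in the hypothesis, after changing $h_0$, some energy satisfies $|\log\sum_{u,y,v}e^{\mathcal E}-\beta f|\le1$ on $\Omega$. Then

$$\Big|\max_{u,y,v}\mathcal E/\beta-f\Big|\le\frac{1+(N+2m)\log2}{\beta}.$$

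Hence $f\in\mathcal F$, and a choice of maximizers gives (a). The symmetry of (2) gives (b), because

$$f(y(x))\ge\mathcal E(y(x),v(x);x,u(x))=f(x).$$

Let $\mathcal L$ be the vector space of functions $x\mapsto\mathcal E'(x,u(x);y(x),v(x))$, where $\mathcal E'$ runs over all energies. It is spanned by integer-valued functions, so it is defined by linear equations with rational coefficients. It contains $f$. By the independence of the $J_{ij}$, it therefore contains every monomial $x_ix_j$.

Let $X\subset\Omega$ be a set on which $(u,y,v)$ is constant. Every function of $\mathcal L$ is affine on $X$. The affine functions on $X$ thus form an algebra. It separates points, so it is all of $\mathbb R^X$, and $|X|\le N+1$. This proves (c).

Finally, the functions $x^TWy(x)$ form a subspace of codimension at most $r$ in $\mathcal L$. Its intersection with the span of the $x_ix_j$, $i<j$, has dimension at least $\binom N2-r$. This proves (d). ∎

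### 4.2. The Successor Map

In Lemmas 3 and 5 we consider a sequence of instances of Lemma 2, with

$$N\to\infty,\qquad m=o(N),\qquad\|J\|_{\rm op}\le1.\tag{7}$$

The symbol $\mathbf E$ denotes the average over $x\in\Omega$. For vectors $a,a'$, put $a\circ a'=(aa'^T+a'a^T)/2$, so that

$$\tfrac12|a|^2|a'|^2\le\|a\circ a'\|^2\le|a|^2|a'|^2.$$

Let $\Pi'$ be the orthogonal projection of $\mathbb R^{N\times N}$ onto $\mathcal T$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathcal T$ within the symmetric matrices. By (d), the rank $\rho$ of $\Pi$ is $o(N^2)$, and the entries of $\Pi'(x\circ y(x))$ have degree at most two.

We use the theorem of Friedgut, Kalai and Naor [12]. If $\phi:\Omega\to\{-1,1\}$ and the part of $\phi$ of degree at least two has mean square $\delta$, then $\mathbf E(\phi-p)^2\le C_0\delta$ for some $p$ among $\pm1,\pm x_1,\dots,\pm x_N$. The constant $C_0$ is absolute.

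LEMMA 3. *Under (7), we have $\mathbf E\|\Pi(x\circ y(x))\|^2=o(N^2)$, and there is a signed permutation matrix $P$ with $\mathbf E|y(x)-Px|^2=o(N)$.*

PROOF. For any vector $a$,

$$\|\Pi(x\circ a)\|^2=\|\Pi(xa^T)\|^2=a^TM_xa,\qquad(M_x)_{jl}=\sum_{i,k}\Pi_{ij,kl}\,x_ix_k.$$

We have $0\le M_x\le NI$, and $\bar M=\mathbf EM_x$ has trace $\rho$. By orthogonality of the monomials,

$$\mathbf E\|M_x-\bar M\|^2=\sum_{j,l}\sum_{i<k}(\Pi_{ij,kl}+\Pi_{kj,il})^2\le2\rho.$$

Writing $y$ for $y(x)$, we obtain

$$\mathbf E\|\Pi(x\circ y)\|^2\le\mathbf E\,y^T\bar My+N\sqrt{2\rho}.\tag{8}$$

Put $A=\bar M/(4N)$, so that $0\le A\le I/4$. The number $\exp(x^TAx)$ is the mean of $\exp(x\cdot\sqrt{2A}\,g)$ for a standard Gaussian vector $g$. Using $\cosh t\le e^{t^2/2}$, we get

$$\mathbf E\exp(x^TAx)\le\det(I-2A)^{-1/2}\le\exp(2\operatorname{tr}A).$$

Jensen's inequality and (c) now give

$$\mathbf E\,y^TAy\le\log\mathbf E\exp(y^TAy)\le\log\big(4^m(N+1)\big)+\frac{\rho}{2N}=o(N).$$

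Together with (8), this proves the first assertion.

Let $q$ be the part of $y$ of degree at least two, taken coordinatewise. The functions $x\circ q$ and $\Pi(x\circ y)$ have the same part of degree at least three. A monomial of $q_j$ has degree at most two after multiplication by $x_i$ only if it contains $x_i$ and has degree at most three. So the part of $xq^T$ of degree at most two has mean square at most $3\mathbf E|q|^2\le3N$, and the same holds for $x\circ q$. Therefore

$$\frac N2\,\mathbf E|q|^2\le\mathbf E\|x\circ q\|^2\le3N+o(N^2).$$

By [12], there is a map $p$, each coordinate of which is $\pm1$ or some $\pm x_i$, with $\mathbf E|y-p|^2=o(N)$.

Suppose that $p$ involves $n$ distinct variables. For at least half of the $x$, the point $y(x)$ is within Hamming distance $o(N)$ of one of the $2^n$ values of $p$. By (c),

$$2^{N-1}\le2^{n+o(N)}\,4^m(N+1),$$

so $n=N-o(N)$. Keep one coordinate of $p$ for each of these variables, and assign the unused variables to the other coordinates. This defines $P$. ∎

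For a uniformly chosen $x$, the value $f(x)$ is too small for (b) to be informative. We shall test (b) on biased distributions, obtained by a variant of Gaussian rounding.

LEMMA 4. *Let $\Delta$ be symmetric, with zero diagonal and $\|\Delta\|_{\rm op}\le1$. There is a distribution on $\Omega$, with expectation $\mathbf E_\Delta$, such that*

$$\mathbf E_\Delta\,x^T\Delta x\ge\tfrac13\|\Delta\|^2,\qquad\|\mathbf E_\Delta\,xx^T\|\le3\sqrt N,\qquad\operatorname{Var}_\Delta Q\le13\,\mathbf EQ^2$$

*for every function $Q$ of degree at most two.*

PROOF. Let $g$ be a centred Gaussian vector with covariance $I+\Delta$, and put $p_i=\sin g_i$. Given $g$, let the $x_i$ be independent with means $p_i$. For $i\ne j$,

$$\mathbf E_\Delta\,x_ix_j=\tfrac12\mathbf E_\Delta\big[\cos(g_i-g_j)-\cos(g_i+g_j)\big]=e^{-1}\sinh\Delta_{ij}.$$

Since $t\sinh t\ge t^2$, the first inequality follows.

As $I+\Delta\le2I$, the Gaussian Poincaré inequality gives $\operatorname{Var}_\Delta F(p)\le2\mathbf E_\Delta|\nabla F(p)|^2$ for smooth $F$. The vector $p$ is centred, so $\mathbf E_\Delta\,pp^T\le2I$. Hence $0\le\mathbf E_\Delta\,xx^T\le3I$, which gives the second inequality.

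Write $Q(x)=Q_0+a\cdot x+x^TAx$, with $A$ symmetric and of zero diagonal. Given $g$, the mean of $Q(x)$ is $Q(p)$, and its variance is at most $|a+2Ap|^2+2\|A\|^2$. Consequently

$$\operatorname{Var}_\Delta Q\le3\,\mathbf E_\Delta|a+2Ap|^2+2\|A\|^2\le3|a|^2+26\|A\|^2.$$

Finally, $\mathbf EQ^2=Q_0^2+|a|^2+2\|A\|^2$. ∎

If $\|J\|_{\rm op}\le1$ and $x,x'\in\Omega$ differ in $k$ coordinates, then

$$|f(x)-f(x')|\le|x+x'|\,|x-x'|\le4\sqrt{Nk}.\tag{9}$$

LEMMA 5. *Under (7), the matrix $P$ of Lemma 3 satisfies $\|J-P^TJP\|^2=o(N)$.*

PROOF. Apply Lemma 4 to $\Delta=(J-P^TJP)/2$. We first show that $y(x)$ is still close to $Px$ under this distribution.

Put $\delta(x)=y(x)-Px$. Let $U$ be its support, let $k(x)=|U|$, and put $s_i=x_i(Px)_i$. Since $\delta_i=-2(Px)_i$ on $U$,

$$-\langle x\circ\delta,\,x\circ Px\rangle=\sum_{i\in U}\sum_{j\in V}(1+s_is_j)\ge\sum_{i,j\in U}(1+s_is_j)\ge k(x)^2.\tag{10}$$

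On the other hand, with $Q_1=\Pi'(x\circ\delta)$ and $Q_2=\Pi(x\circ Px)$,

$$\langle x\circ\delta,\,x\circ Px\rangle=\langle Q_1,\,x\circ Px\rangle+\langle x\circ\delta,\,Q_2\rangle.\tag{11}$$

Both $Q_1$ and $Q_2$ have entries of degree at most two. By Lemma 3, both $\mathbf E\|Q_1\|^2$ and $\mathbf E\|Q_2\|^2$ are $o(N^2)$. Also $\|x\circ Px\|\le N$ and $\|x\circ\delta\|\le2N$.

Apply the variance bound of Lemma 4 to each entry. It shows that replacing $Q_1,Q_2$ by $\mathbf E_\Delta Q_1,\mathbf E_\Delta Q_2$ changes the $\mathbf E_\Delta$-expectation of (11) by $o(N^2)$. The matrix $X=\mathbf E_\Delta(x\circ Px)$ has norm at most $3\sqrt N$, and $\mathbf E_\Delta Q_2=\Pi X$. After the replacement, each term of (11) therefore has expectation at most $6N^{3/2}$ in absolute value. By (10), we conclude that $\mathbf E_\Delta k(x)^2=o(N^2)$.

Now (b) and (9) give

$$2x^T\Delta x=f(x)-f(Px)\le f(y(x))-f(Px)\le4\sqrt{Nk(x)}.$$

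Taking $\mathbf E_\Delta$ yields $\|\Delta\|^2=o(N)$. ∎

### 4.3. Neurons Without Self-Connections

The next lemma says that an energy with zero diagonal cannot strongly favour the event $x'=x$ on a well-spread set of configurations. The weights may have very different scales. We handle this with Grothendieck's theorem in its factorization form [13]: if $x^TWx'\le\Lambda$ for all sign vectors $x,x'$, there is a probability vector $\lambda$ such that

$$|\xi^TW\zeta|\le4\Lambda\,|\xi|_\lambda|\zeta|_\lambda\quad\text{for all real }\xi,\zeta,\qquad\text{where }|\xi|_\lambda^2=\sum_i\lambda_i\xi_i^2.\tag{12}$$

(The usual statement has two probability vectors and a constant below $2$; take their average.) The use of the chain rule with Pinsker's inequality goes back to Marton [14].

LEMMA 6. *Let $\epsilon>0$, and let $x$ be a random element of $\{-1,1\}^I$, with expectation $E$. Assume that*

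$$\Pr(x_U=\eta)\le2^{-|U|}e^{\epsilon^2|U|/2}\quad\text{for all }U\subset I\text{ and all }\eta.\tag{13}$$

*Let $\Phi(x,x')=\Phi_0+a\cdot x+a'\cdot x'+x^TWx'$, where $W$ has zero diagonal, and let $\max\Phi$ be its maximum over pairs of sign vectors. Then*

$$E\,\Phi(x,x)\le\Phi_0+10\epsilon\,(\max\Phi-\Phi_0).$$

PROOF. Put $\Lambda=\max\Phi-\Phi_0$. Averaging over one argument gives $\sum|a_i|\le\Lambda$ and $\sum|a'_i|\le\Lambda$. Averaging over $(x,x')$ and $(-x,-x')$ gives $x^TWx'\le\Lambda$. Take $\lambda$ as in (12), and number $I$ so that $\lambda_1\ge\lambda_2\ge\cdots$.

By (13), the relative entropy of $x_U$ with respect to the uniform distribution is at most $\epsilon^2|U|/2$. Put $p_i=E[x_i\mid x_1,\dots,x_{i-1}]$. The chain rule and Pinsker's inequality give

$$|Ex_i|\le\epsilon,\qquad\sum_{i\le k}Ep_i^2\le\epsilon^2k\quad\text{for every }k.$$

Since the $\lambda_i$ decrease, summation by parts gives $E|p|_\lambda^2\le\epsilon^2$.

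The coordinates of $\xi=x-p$ are martingale differences, and $W$ has zero diagonal. Hence $E\,\xi^TW\xi=0$. Moreover $E|\xi|_\lambda^2\le1$ and $|x|_\lambda=1$. By (12),

$$E\,x^TWx=E\,p^TWx+E\,\xi^TWp\le8\epsilon\Lambda.$$

The linear terms contribute at most $2\epsilon\Lambda$. ∎

### 4.4. The Lower Bound

A signed permutation matrix *moves* $k$ indices if it has $k$ zeros on its diagonal. Call $J$ *$\gamma$-rigid* if $\|J\|_{\rm op}\le1$ and

$$\|J-P^TJP\|^2\ge\gamma k$$

for every signed permutation matrix $P$ that moves $k\ge\sqrt N$ indices. This is a weighted version of the robust self-ordering of Goldreich and Wigderson [15]. Taking $k=N$ shows that $\|J\|^2\ge\gamma N/4$.

THEOREM 2. *For every $\gamma>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $J$ be $\gamma$-rigid, with entries $J_{ij}$, $i<j$, linearly independent over $\mathbb Q$. Then, for all sufficiently large $\beta$, the distribution $\nu_{\beta J}$ is not in the closure of $\mathcal M(N,\lfloor cN\rfloor)$.*

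PROOF. If the statement fails for some $\gamma$, there is a sequence of $\gamma$-rigid instances of Lemma 2 satisfying (7). Fix $\epsilon>0$ with

$$10\epsilon<(1-10\epsilon)\gamma/12.\tag{14}$$

By Lemma 5 and rigidity, $P$ moves $o(N)$ indices. By Lemma 3, there is thus a diagonal sign matrix $D_0$ with $\mathbf E|y(x)-D_0x|^2=o(N)$. Also $\mathbf Ef^2=2\|J\|^2\le2N$. So, for at least half of the $x$, we have $f(x)\ge-3\sqrt N$, and $y(x)$ differs from $D_0x$ in $o(N)$ coordinates.

Sort these $x$ according to $u(x)$, $v(x)$ and the set of differing coordinates. There are $2^{o(N)}$ classes. We obtain a set $A$ with $|A|\ge2^{N-o(N)}$, fixed vectors $u,v$, and a diagonal sign matrix $D$, such that

$$\mathcal E(x,u;Dx,v)=f(x)\ge-3\sqrt N\quad\text{for all }x\in A.\tag{15}$$

We pass to a subcube on which $A$ is well spread, by the device of [16]. Consider the sets $B\subset V$ that contain the set $B_0$ of self-connected visible neurons, and the configurations $\eta$ on $B$. Choose a pair $(B,\eta)$ maximizing

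$$2^{|B|}e^{-\epsilon^2|B|/2}\,\big|\{x\in A:x_B=\eta\}\big|.$$

The maximum is at least $e^{-\epsilon^2|B_0|/2}|A|$ and at most $2^Ne^{-\epsilon^2|B|/2}$. Hence $|B|=o(N)$. Put $I=V\setminus B$, and let $x$ be uniform on $\{x\in A:x_B=\eta\}$. By maximality, $x_I$ satisfies (13).

Define

$$\Phi(x_I,x'_I)=\mathcal E\big((\eta,x_I),u;\,D(\eta,x'_I),v\big).$$

No neuron of $I$ is self-connected, so $\Phi$ has the form required by Lemma 6. By (a), for all arguments,

$$\Phi(x_I,x'_I)\le f(\eta,x_I)\le N.\tag{16}$$

Lemma 4, with $\Delta=-J$, provides a point $x^*$ such that

$$f(x^*)=f(-x^*)\le-\|J\|^2/3\le-\gamma N/12.$$

Average the first inequality of (16) over $x_I=\pm x_I^*$ and over all $x'_I$. Using (9), we get

$$\Phi_0\le f(x^*)+4\sqrt{N|B|}\le-\gamma N/12+o(N).$$

Lemma 6, (15) and (16) now give

$$-3\sqrt N\le E\,\Phi(x_I,x_I)\le-(1-10\epsilon)\frac{\gamma N}{12}+10\epsilon N+o(N).$$

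This contradicts (14). ∎

COROLLARY 1. *There is an absolute constant $c>0$ with the following property. Let $G$ be symmetric with zero diagonal and independent standard Gaussian entries above the diagonal. With probability tending to one, $\nu_{\beta G}$ lies outside the closure of $\mathcal M(N,\lfloor cN\rfloor)$ for all sufficiently large $\beta$.*

*In particular, for machines without self-connections and large $N$, the least $m$ such that [APP] holds for every sequential machine lies between $cN$ and $N-1$.*

PROOF. Put $J=G/(3\sqrt N)$. Its entries above the diagonal are almost surely linearly independent over $\mathbb Q$. By the classical estimate $\|G\|_{\rm op}=(2+o(1))\sqrt N$, we have $\|J\|_{\rm op}\le1$ with probability tending to one.

Let $P$ move $k$ indices, and let $\pi$ be the underlying permutation. At least $k(N-1)/2$ unordered pairs contain a moved index, and at most $k/2$ of them are fixed by $\pi$. The others lie in cycles of length at least two for the action of $\pi$ on pairs. From these cycles we can select $n\ge k(N-2)/6$ disjoint couples, each made of a pair and its image.

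The corresponding $n$ entries of $G-P^TGP$ above the diagonal are independent centred Gaussian variables of variance $2$. By Chernoff's bound, the sum of their squares is at least $n$, except with probability at most $e^{-n/16}$. Outside this exceptional event, for $N\ge20$,

$$\|J-P^TJP\|^2\ge\frac{2n}{9N}\ge\frac k{30}.$$

At most $2^NN^k$ signed permutation matrices move $k$ indices, and

$$\sum_{k\ge\sqrt N}2^NN^ke^{-k(N-2)/96}\longrightarrow0.$$

So $J$ is $(1/30)$-rigid with probability tending to one, and Theorem 2 applies. The upper bound is that of Section 2.2. ∎

REMARKS.

(1) There are explicit examples for Theorem 1. By the Lindemann–Weierstrass theorem, its hypothesis holds when the $J_{ij}$ are the square roots of distinct primes, multiplied by any fixed nonzero rational number. For these machines, self-connections give [APP] with no hidden neuron: take $w=J+KI$ and $h=b/2$, and let $K\to\infty$, as in [6]. Yet [EXA] requires more than $0.41N$ hidden neurons when $N$ is large.

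(2) Goldreich and Wigderson [15] construct graphs of bounded degree in which a permutation moving $k$ vertices displaces at least a constant times $k$ edges. A suitable constant multiple of the adjacency matrix is $\gamma$-rigid for a fixed $\gamma$, and so is every sufficiently close coupling matrix. Theorem 2 therefore applies to almost all small perturbations of these ferromagnets.

(3) The constructions of [2–4] only connect visible neurons to hidden ones. Within this class, Lemma 2 holds with $u(x)$ and $y(x)$ constant, and the proof of (c) gives $2^N\le2^m(N+1)$. For this class, the least $m$ such that [APP] holds for every sequential machine thus lies between $N-\log_2(N+1)$ and $N-1$.

## REFERENCES

1. D.H. Ackley, G.E. Hinton and T.J. Sejnowski, A learning algorithm for Boltzmann machines, *Cognitive Sci.* **9**, 147–169, (1985).
2. L. Younes, Synchronous Boltzmann machines can be universal approximators, *Appl. Math. Lett.* **9** (3), 109–113, (1996).
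3. G. Montúfar and J. Rauh, Hierarchical models as marginals of hierarchical models, *Internat. J. Approx. Reason.* **88**, 531–546, (2017).
4. M.Y. Pei and S.R. Clark, Compact neural-network quantum state representations of Jastrow and stabilizer states, arXiv:2103.09146, (2021).
5. O. Kozlov and N. Vasilyev, Reversible Markov chains with local interaction, In *Multicomponent Random Systems*, Dekker, New York, (1980).
6. P. Dai Pra, B. Scoppola and E. Scoppola, Sampling from a Gibbs measure with pair interaction by means of PCA, *J. Stat. Phys.* **149**, 722–737, (2012).
7. J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel, On the representational efficiency of restricted Boltzmann machines, In *Advances in Neural Information Processing Systems 26*, (2013).
8. T. Reinhart and G. De les Coves, Going deep, reaching further: What can Boltzmann machines efficiently represent?, arXiv:2610.39731, (2026).
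9. A.J. Engler and A. Prestel, *Valued Fields*, Springer, (2005).
10. R. Rado, A theorem on independence relations, *Quart. J. Math.* **13**, 83–89, (1942).
11. M.A. Cueto, J. Morton and B. Sturmfels, Geometry of the restricted Boltzmann machine, *Contemp. Math.* **516**, 135–153, (2010).
12. E. Friedgut, G. Kalai and A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, *Adv. Appl. Math.* **29**, 427–437, (2002).
13. G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* **49**, 237–323, (2012).
14. K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* **32**, 445–446, (1986).
15. O. Goldreich and A. Wigderson, Robustly self-ordered graphs: Constructions and applications to property testing, *TheoretiCS* **1**, (2022).
16. M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, *SIAM J. Comput.* **45**, 1835–1869, (2016).
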